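\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\pen}{\widehat\mu^{\mathrm{PEN}}}
\newcommand{\ewa}{\widehat\mu^{\mathrm{EWA}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
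\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}

\title{Optimal Sharp Oracle Inequalities for Low-complexity Priors:\\ Universality of the Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every gauge and every design, we give a geometric formula for the smallest remainder of a sharp oracle inequality in Gaussian regression. The formula is accurate up to a factor $n^{o(1)}$ and a logarithm of the diameter of the class, whereas metric entropy and Gaussian width can both be off by a power of $n$. It measures the cost of enclosing the class, locally, in a group Lasso ball whose weights come from a union bound on chi-square variables. The corresponding rate is attained by exponential weighted aggregation and, for convex classes, by one penalized estimator. The lower bound rests on a structure theorem for signal detection: if any test detects a set of mean vectors, then a Bonferroni combination of chi-square tests detects it after an amplification by $n^{o(1)}$. Our main tool is a dimension-free inequality that controls the higher Hermite coefficients of a convex function through its mean Hessian.
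\end{abstract}

\noindent\textbf{AMS subject classifications.} 62C20, 62G10, 62J07, 60G15.

\section{Introduction}

\subsection{Problem statement}
We observe $y=\mu+\xi\in\RR^n$, $n\ge3$. The mean $\mu$ is arbitrary, and $\xi$ is standard Gaussian unless stated otherwise. A low-complexity prior is a gauge on $\RR^p$, for instance the $\ell_1$, $\ell_\infty$ or nuclear norm. A compact sublevel set $\mathcal C$ of this gauge and a design $X\in\RR^{n\times p}$ define the class of predictions $\Theta=X(\mathcal C)$. We ask how closely an estimator of $\mu$ can match the best point of $\Theta$, and which geometric feature of $\Theta$ decides this.

Losses are not normalized. For noise level $\sigma$ and the averaged loss, replace $\Theta$ by $\Theta/\sigma$ and multiply all remainders by $\sigma^2/n$.

\subsection{Penalized estimators}
Finitely many subspaces $V_j\subset\RR^n$ and weights $\lambda_j>0$ define the overlapping group Lasso penalty \cite{JOV} and its estimator,
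\begin{equation}\label{eq:J}
J(\theta)=\inf\Big\{\sum_j\lambda_j\norm{\theta_j}:\ \theta_j\in V_j,\ \sum_j\theta_j=\theta\Big\},\qquad
\prox_J(y)=\operatorname*{argmin}_{\theta\in\RR^n}\ \tfrac12\norm{y-\theta}^2+J(\theta).
\end{equation}
The function $J$ is the support function of its dual ball $\{z:\norm{P_{V_j}z}\le\lambda_j\text{ for all }j\}$.

\subsection{Exponential weighted aggregation (EWA)}
Finitely many candidates $f_a\in\RR^n$, $a\in S$, are aggregated at temperature $\beta$ by
\begin{equation}\label{eq:ewa}
\sum_{a\in S}f_a\,e^{-\norm{y-f_a}^2/\beta}\Big/\sum_{a\in S}e^{-\norm{y-f_a}^2/\beta}.
\end{equation}
Our candidates will be translates of one group Lasso estimator.

\subsection{Oracle inequalities}
An oracle inequality is sharp when the approximation error has coefficient one. The smallest possible remainder over $\Theta$ is the minimax regret
\[
\cR(\Theta)=\inf_{\widehat\mu}\ \sup_{\mu\in\RR^n}\Big(\EE\norm{\widehat\mu-\mu}^2-\inf_{\theta\in\Theta}\norm{\theta-\mu}^2\Big),
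\]
where $\widehat\mu$ ranges over all estimators with values in $\RR^n$.

\subsection{Contributions}
Throughout, $\kappa_n$ denotes a factor of the form
\begin{equation}\label{eq:kappa}
\kappa_n=\exp\big(C(\log n)^{2/3}(\log\log n)^{1/3}\big)=n^{o(1)}.
\end{equation}
\begin{itemize}
\item We introduce a covering functional $\cD(\Theta)$, built from subspaces and Euclidean balls. For every compact set that is star-shaped about the origin, hence for every gauge and design, Theorem~\ref{thm:main} states that
\[
C^{-1}\cR(\Theta)\le\cD(\Theta)\le\kappa_n\log(e+\diam\Theta)\,\big(1+\cR(\Theta)\big).
\]
\item This rate is attained by EWA. For convex $\Theta$ it is attained, up to further logarithms, by a single group Lasso. The latter works for any independent sub-Gaussian errors of unit variance.
\item For every set of alternatives, a Bonferroni combination of chi-square tests achieves the minimax detection threshold up to $\kappa_n$ (Theorem~\ref{thm:detect}). No convexity or symmetry is required.
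\item For every smooth convex $u$ and every $k\ge2$, we prove that
\[
\norm{\EE\nabla^ku(g)}^2\le B_k\,\norm{\EE\nabla^2u(g)}\,\big(\EE\norm{\nabla^2u(g)}^2\big)^{1/2},
\]
where $g$ is standard Gaussian and $B_k$ does not depend on the dimension (Theorem~\ref{thm:hermite}). This explains why statistics of degree two suffice.
\end{itemize}

\subsection{Relation to previous work}
Luu, Fadili and Chesneau \cite{LFC} study sharp oracle inequalities for EWA and penalized estimators with a general gauge. They tune both estimators by the Gaussian width of $X(\mathcal C)$, and they examine optimality one example at a time. The general optimality question is our starting point.

When $\mu\in\Theta$, the minimax risk over a bounded convex set is determined by local entropy \cite{Ney}. Least squares over a convex set satisfies a sharp oracle inequality governed by local Gaussian widths \cite{Bel}; see \cite{PZ} for the relation between these two complexities. Rakhlin, Sridharan and Tsybakov \cite{RST} showed, under random design, that minimax risk and minimax regret can differ for large classes. Sharp inequalities for aggregates of affine estimators are given in \cite{DS}. For the logarithmic loss, Mourtada \cite{Mou} obtained a metric formula for the regret of any class. We know of no geometric formula for $\cR(\Theta)$ in the literature.

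Combinations of chi-square tests are classical \cite{IS,BHL}. Optimality of tests of this kind is known for particular classes, such as smoothness classes, ellipsoids and quadratically convex orthosymmetric sets \cite{IS,WW,LN}. The recent preprint \cite{Blocks} compares the testing affinity of a general set with the smallest second moment of a mixture likelihood. That comparison does not restrict the form of the test.

Theorem~\ref{thm:detect} is a second-order counterpart of the convex hull form of Talagrand's majorizing measure theorem \cite{Tal}. Theorem~\ref{thm:hermite} is an analogue for convex functions of the theorem of Benjamini, Kalai and Schramm \cite{BKS} on monotone Boolean functions. The parallel between monotonicity and convexity is developed in \cite{DNS}.

\subsection{Paper organization}
Section~\ref{sec:width} defines $\cD(\Theta)$ and gives examples. Section~\ref{sec:soi} proves the oracle inequalities. Section~\ref{sec:detect} establishes the structure theorem for detection, from which Section~\ref{sec:minimax} deduces optimality. Appendix~\ref{sec:pre} lists auxiliary facts, and Appendix~\ref{sec:hermite} proves the inequality for convex functions.

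\subsection{Notations}
\paragraph{Vectors and matrices} For vectors, matrices and tensors, $\dotp\cdot\cdot$ and $\norm\cdot$ are the Euclidean (Frobenius) inner product and norm. The operator norm is $\op\cdot$, the semidefinite order is $\preceq$, and $P_V$ is the orthogonal projector onto $V$.

\paragraph{Sets} The closed unit ball is $\mathbb B$, and $h_L(z)=\sup_{v\in L}\dotp zv$. An $\epsilon$-net of $\Theta$ is a finite set $S\subset\Theta$ with $\Theta\subset S+\epsilon\mathbb B$. Its least cardinality is $N(\Theta,\epsilon)$. We put $\Theta_\epsilon=(\Theta-\Theta)\cap\epsilon\mathbb B$.

\paragraph{Probability} The letters $g,g',g_1,\dots$ denote independent standard Gaussian vectors. Relative entropy is $\KL$ and mutual information is $\MI$. The absolute constant $C$, including the one in \eqref{eq:kappa}, may change between occurrences.

\section{The group width of a class}\label{sec:width}

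\subsection{Class and noise}
\begin{itemize}
\item[\textbf{(H.1)}] $\Theta\subset\RR^n$ is nonempty and compact, and $t\Theta\subset\Theta$ for all $t\in[0,1]$.
\end{itemize}
This covers $X(\mathcal C)$, and also nonconvex classes such as images of bounded sparse vectors or bounded low-rank matrices. Some of our upper bounds need only the following property of the noise.
\begin{itemize}
\item[\textbf{(H.2)}] There is $b\ge1$ such that, for every subspace $V$ and every $m\ge1$,
\[
\PP\big(\big|\norm{P_V\xi}-\sqrt{\dim V}\big|>b\sqrt m\big)\le e^{-2m}.
\]
\end{itemize}
Standard Gaussian noise satisfies (H.2) with $b=4$, by Gaussian concentration. Independent centered sub-Gaussian errors of unit variance satisfy it with $b$ depending only on their sub-Gaussian norms \cite[Theorem~2.1]{RV}.

\subsection{Families of groups}
Let $\chi(r,m)=\sqrt{rm}+m$. This is the order of the upper deviation of a $\chi^2_r$ variable at probability $e^{-m}$.

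\begin{definition}\label{def:width}
A \emph{family of level} $d\ge2$ is a finite collection $\cG=(V_j,m_j)_j$ of subspaces $V_j$, of dimensions $r_j$, and numbers $m_j\ge d$ with $\sum_je^{-m_j}\le1$. Its seminorm is
\[
\norm z_\cG=\max_j\ \norm{P_{V_j}z}\big/\chi(r_j,m_j)^{1/2}.
\]
The \emph{group width} $\omega_d(L)$ of a bounded set $L$ is the infimum of all $\omega$ such that $h_L\le\omega\norm\cdot_\cG$ for some family of level $d$. Finally,
\[
\cD(\Theta)=\inf_{\epsilon>0,\ d\ge2}\Big(\log N(\Theta,\epsilon)+d+\frac{\omega_d(\Theta_\epsilon)^2}{d}\Big).
\]
\end{definition}

By polarity, $h_L\le\omega\norm\cdot_\cG$ means that $L$ lies in a group Lasso ball:
\[
L\subset\omega\,\conv\bigcup_j\chi(r_j,m_j)^{-1/2}(\mathbb B\cap V_j).
\]
If only lines were allowed as groups, then for symmetric $L$ the number $\omega_2(L)$ would be of the order of the Gaussian width \cite{Tal}. Larger groups matter because a unit ball of dimension $r$ costs $r^{1/4}$ here, while its Gaussian width is of order $r^{1/2}$.

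Our lower bounds use the quantity
\[
\cI(U)=\EE\norm{\EE[U\mid U+g]}^2,
\]
defined for a finitely supported random vector $U$ independent of $g$. If $\mu$ has the law of $a+U$, the Bayes risk is $\EE\norm U^2-\cI(U)$. Hence, for every $a\in\RR^n$,
\begin{equation}\label{eq:bayes}
\cR(\Theta)\ge\EE\sup_{v\in\Theta-a}\big(2\dotp Uv-\norm v^2\big)-\cI(U).
\end{equation}

\subsection{Examples}
In both examples the design is the identity and $\epsilon=\diam\Theta$. We use the bound $\cR\le C\cD$ of Theorem~\ref{thm:ewa}.

\subsubsection{Anti-sparsity}
Let $\Theta=[-\rho,\rho]^n$ with $n^{-3/4}\le\rho\le1/3$. The single group $\RR^n$ gives $\omega_d(\Theta_\epsilon)^2\le4n\rho^2\chi(n,d)$. Taking $d=2+n\rho^{4/3}$ yields $\cD(\Theta)\le Cn\rho^{4/3}$.

Conversely, let $U$ be uniform on $\{\pm s\}^n$ with $s=\rho^{1/3}/2$. Its posterior mean has coordinates $s\tanh(sy_i)$, so $\cI(U)\le2ns^4$. Then \eqref{eq:bayes} gives $\cR(\Theta)\ge n(2\rho s-\rho^2-2s^4)\ge\frac38n\rho^{4/3}$. Thus $\cR$ and $\cD$ are both of order $n\rho^{4/3}$. In contrast, the minimax risk on $\Theta$ is at most $n\rho^2$, and the Gaussian width is of order $n\rho$.

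\subsubsection{Nuclear norm}
Let $\Theta$ be the nuclear ball of radius $\rho\le\sqrt{p_2}$ in $\RR^{p_1\times p_2}$, with $p_1\le p_2$. Take the groups $v\otimes\RR^{p_2}$, where $v$ runs over a $\frac12$-net of the unit sphere of $\RR^{p_1}$ with at most $5^{p_1}$ points. They give $\omega_d(\Theta_\epsilon)^2\le16\rho^2\chi(p_2,d+2p_1)$. Optimizing $d$,
\[
\cR(\Theta)\le C\big(1+\rho(p_1p_2)^{1/4}+\rho^{4/3}p_2^{1/3}\big),
\]
whereas the Gaussian width is of order $\rho\sqrt{p_2}$.

\section{Oracle inequalities}\label{sec:soi}

We start from the variational argument used in \cite{KLT,LFC}, and keep a negative term that is usually discarded.

\begin{lemma}\label{lem:det}
Let $\mathcal A$ be a nonempty symmetric closed convex set and $J=h_{\mathcal A}$. For $y=\mu+\xi$ and every $a\in\RR^n$,
\[
\norm{\prox_J(y)-\mu}^2\le\norm{a-\mu}^2+4J(a)+2\dist(\xi,\mathcal A)^2-\tfrac12\dist(y-a,\mathcal A)^2.
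\]
\end{lemma}

\begin{proof}
Let $v$ and $v_0$ be the projections of $y$ and $\xi$ onto $\mathcal A$. By Moreau's identity, $\widehat\mu=\prox_J(y)$ equals $y-v$. So $\dotp{v_0-v}{\widehat\mu}\le0$, and
\[
\dotp{\widehat\mu-\mu}{\widehat\mu-a}=\dotp{\xi-v_0}{\widehat\mu-a}+\dotp{v_0-v}{\widehat\mu-a}\le\dist(\xi,\mathcal A)\norm{\widehat\mu-a}+2J(a).
\]
Insert this into $\norm{\widehat\mu-\mu}^2-\norm{a-\mu}^2=2\dotp{\widehat\mu-\mu}{\widehat\mu-a}-\norm{\widehat\mu-a}^2$. Conclude with $2st\le2s^2+t^2/2$ and $\norm{\widehat\mu-a}=\norm{y-a-v}\ge\dist(y-a,\mathcal A)$.
\end{proof}

Given a family $\cG$, let $J_\cG$ be the penalty \eqref{eq:J} with weights
\begin{equation}\label{eq:weights}
\lambda_j=\sqrt{r_j}+2b\sqrt{m_j},
\end{equation}
and let $\mathcal A_\cG$ be its dual ball. The coefficient of $\sqrt{r_j}$ is exactly one, which makes the next lemma possible.

\begin{lemma}\label{lem:power}
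Assume \textup{(H.2)}. Let $\cG$ have level $d$ and fix $z\in\RR^n$. With probability at least $1-2e^{-d}$,
\[
\xi+b\sqrt d\,\mathbb B\subset\mathcal A_\cG\qquad\text{and}\qquad\dist(z+\xi,\mathcal A_\cG)\ge\tfrac12\sqrt d\,\big(\norm z_\cG-10b\big)_+.
\]
\end{lemma}

\begin{proof}
Outside an event of probability $\sum_je^{-2m_j}\le e^{-d}$, we have $|\norm{P_{V_j}\xi}-\sqrt{r_j}|\le b\sqrt{m_j}$ for all $j$. This gives the inclusion.

Suppose that $x=\norm z_\cG\ge10b$. Let $(V,m)$ attain the maximum, and write $r=\dim V$ and $\chi=\chi(r,m)$. Then $\norm{P_V\xi}^2\ge r-2b\chi$. Apply (H.2) to the line through $P_Vz$. Outside a further event of probability $e^{-2m}$, we get $|\dotp\xi{P_Vz}|\le2b\sqrt m\norm{P_Vz}\le2bx\chi$. Therefore
\[
\norm{P_V(z+\xi)}^2\ge r+(x^2-4bx-2b)\chi\ge r+\tfrac12x^2\chi\ge\big(\sqrt r+\tfrac12x\sqrt m\big)^2,
\]
and the distance to $\mathcal A_\cG$ is at least $(x/2-2b)\sqrt m$.
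\end{proof}

We shall also use the elementary bound
\begin{equation}\label{eq:elem}
\sup_{x\ge0}\Big(3\omega x-\tfrac d8(x-10b)_+^2\Big)=30b\omega+18\omega^2/d\le C\big(b^2d+\omega^2/d\big).
\end{equation}

\subsection{Oracle inequality for $\ewa$}
Let $S$ be an $\epsilon$-net of $\Theta$, let $\cG$ be a family of level $d$, and take $b=4$. Following \cite{Nem}, split the data into $y'=y+g$ and $y''=y-g$, which are independent with law $\mathcal N(\mu,2I)$. Define $\ewa$ by \eqref{eq:ewa}, with data $y''$, temperature $\beta=8$ and candidates
\[
f_a=a+\sqrt2\,\prox_{J_\cG}\big((y'-a)/\sqrt2\big),\qquad a\in S.
\]
Averaging over $g$ removes the randomization and does not increase the risk.

\begin{theorem}\label{thm:ewa}
Assume \textup{(H.1)} and $h_{\Theta_\epsilon}\le\omega\norm\cdot_\cG$. For every $\mu\in\RR^n$,
\[
\EE\norm{\ewa-\mu}^2\le\inf_{\theta\in\Theta}\norm{\theta-\mu}^2+8\log|S|+C\big(d+\omega^2/d\big).
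\]
In particular, $\cR(\Theta)\le C\cD(\Theta)$.
\end{theorem}

\begin{proof}
Fix $\theta\in\Theta$ and $a\in S$ with $\theta-a\in\Theta_\epsilon$. Put $z=(\mu-a)/\sqrt2$ and $x=\norm z_\cG$. Then
\begin{equation}\label{eq:net}
\norm{a-\mu}^2\le\norm{\theta-\mu}^2+2\dotp{\mu-a}{\theta-a}\le\norm{\theta-\mu}^2+3\omega x.
\end{equation}
The event in Lemma~\ref{lem:power} has probability at least $1/2$. Hence $\EE\dist(z+g,\mathcal A_\cG)^2\ge\frac d8(x-10b)_+^2$, and $\EE\dist(g,\mathcal A_\cG)^2\le2$ by Lemma~\ref{lem:facts}(i). Lemma~\ref{lem:det}, applied to the mean $z$ and the comparison point $0$, now gives
\[
\EE\norm{f_a-\mu}^2\le\norm{a-\mu}^2+8-\tfrac d8(x-10b)_+^2.
\]
Combine this with \eqref{eq:net} and \eqref{eq:elem}, and apply Lemma~\ref{lem:facts}(ii) conditionally on $y'$.
\end{proof}

\subsection{Oracle inequality for $\pen$}
For a convex class, the points of the net can enter as ordinary Lasso variables. Set
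\[
\pen=\prox_J(y),\qquad J(\theta)=\inf_{\alpha\in\RR^S}\Big(bd\sum_{a\in S}|\alpha_a|+J_\cG\Big(\theta-\sum_{a\in S}\alpha_aa\Big)\Big).
\]
This penalty is again of the form \eqref{eq:J}.

\begin{theorem}\label{thm:pen}
Assume \textup{(H.1)} and \textup{(H.2)}, with $\Theta$ convex. Let $S\ni0$ be an $\epsilon$-net of $\Theta$ and let $t\ge0$. Let $\cG$ satisfy $h_{\Theta_\epsilon}\le\omega\norm\cdot_\cG$ and have level
\begin{equation}\label{eq:level}
d\ge\epsilon^2+C_0\log^2(e+\diam\Theta/\epsilon)\,(1+t+\log|S|),
\end{equation}
where $C_0$ is a large absolute constant. For every $\mu\in\RR^n$, with probability at least $1-e^{-t}$,
\[
\norm{\pen-\mu}^2\le\inf_{\theta\in\Theta}\norm{\theta-\mu}^2+C\big(b^2d+\omega^2/d\big).
\]
\end{theorem}

\begin{proof}
We have $J=h_{\mathcal A}$, where $\mathcal A=\mathcal A_\cG\cap\mathcal A_S$ and $\mathcal A_S=\{z:\max_{a\in S}|\dotp za|\le bd\}$. The support function of $\mathcal A_S$ is $bd$ times the gauge of $K_0=\conv(S\cup-S)$.

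The set $S-S$ is a $2\epsilon$-net of $\Theta-\Theta$ and contains $S\cup-S$. Let $\cE$ be the set of at most $2|S|^6$ unit vectors that Lemma~\ref{lem:round} associates with it. Put $m=1+t+\log(2|S|^6)$. By (H.2), $\max_{v\in\cE}|\dotp\xi v|\le2b\sqrt m$ with probability at least $1-e^{-t}/2$.

On this event, Lemma~\ref{lem:round} and \eqref{eq:level} give $\dotp\xi v\le b\epsilon\sqrt d$ for all $v\in K_0\cap2\epsilon\mathbb B$. Since $\epsilon\le\sqrt d$, homogeneity yields
\[
\dotp\xi v\le h_{\mathcal A_S}(v)+b\sqrt d\,\norm v\qquad\text{for all }v\in\RR^n.
\]
That is, $\xi\in\mathcal A_S+b\sqrt d\,\mathbb B$.

Let $\theta$ be the point of $\Theta$ nearest to $\mu$, and choose $a\in S$ within $\epsilon$ of $\theta$. Apply Lemma~\ref{lem:power} to $z=\mu-a$, and put $x=\norm z_\cG$. Its event fails with probability at most $2e^{-d}\le e^{-t}/2$. On the intersection of the two events, $\dist(\xi,\mathcal A)\le b\sqrt d$. As $J(a)\le bd$ and $\mathcal A\subset\mathcal A_\cG$, Lemma~\ref{lem:det} gives
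\[
\norm{\pen-\mu}^2\le\norm{a-\mu}^2+6b^2d-\tfrac d8(x-10b)_+^2.
\]
Inequality \eqref{eq:net} also holds for this $x$, and \eqref{eq:elem} concludes.
\end{proof}

\section{Universality of chi-square tests}\label{sec:detect}

\subsection{Diffuse random vectors}
\begin{definition}
Let $d\ge2$. A finitely supported random vector $Z\in\RR^n$ is \emph{$d$-diffuse} if
\[
\PP\big(\norm{P_VZ}^2>\chi(\dim V,m)\big)\le e^{-m}\qquad\text{for all subspaces $V$ and all }m\ge d.
\]
\end{definition}

This condition involves only quadratic statistics of $Z$. The central step of the paper is that it controls the Bayes estimator.

\begin{theorem}\label{thm:core}
If $Z$ is $d$-diffuse, then $\cI(Z/\sqrt{\kappa_n})\le d$.
\end{theorem}

We first extend the defining bound to quadratic forms that carry little information about $Z$. Put $\ell=9+2\log n$.

\begin{lemma}\label{lem:info}
Let $Z$ be $d$-diffuse, let $Y$ be jointly distributed with $Z$, and let $0\preceq M(Y)\preceq I$. Then
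\[
\EE\dotp Z{M(Y)Z}\le\ell\,\big(\EE\norm{M(Y)}^2+\MI(Z;Y)+d\big).
\]
\end{lemma}

\begin{proof}
Let $m_V(z)$ be the least $m\ge d$ with $\norm{P_Vz}^2\le\chi(\dim V,m)$. Diffuseness gives $\EE e^{m_V(Z)/2}\le2e^{d/2}$ for every fixed $V$. By Lemma~\ref{lem:facts}(iii), any subspace $V(Y)$ therefore satisfies
\begin{equation}\label{eq:mV}
\EE m_{V(Y)}(Z)\le2\MI(Z;Y)+3d.
\end{equation}
Let $V_t$ be the span of the eigenvectors of $M(Y)$ with eigenvalue above $t$. Write $r_t=\dim V_t$ and $m_t=m_{V_t}(Z)$. Then $M(Y)=\int_0^1P_{V_t}\,dt$ and $\norm{M(Y)}^2=2\int_0^1tr_t\,dt$.

For $t\ge1/n$ use $\chi(r_t,m_t)\le tr_t/2+(1+1/(2t))m_t$. For $t<1/n$ use $\chi(r_t,m_t)\le2\sqrt n\,m_t$. Integrating and applying \eqref{eq:mV}, we obtain
\[
\EE\dotp Z{M(Y)Z}\le\tfrac14\EE\norm{M(Y)}^2+\big(3+\tfrac12\log n\big)\big(2\MI(Z;Y)+3d\big).\qedhere
\]
\end{proof}

Write $\Phi(s)=\cI(\sqrt sZ)$. The next lemma shows that, at small $s$, this function must grow quickly once it exceeds $d$.

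\begin{lemma}\label{lem:growth}
Let $Z$ be $d$-diffuse. For every integer $K\ge2$ and every $0<s\le1/\ell$,
\[
\Phi(s)\le\frac{s\Phi'(s)}K+D_K(s\ell)^{1/3}\big(s\Phi'(s)+\Phi(2s)+2d\big),\qquad D_K=e^{CK^2\log K}.
\]
\end{lemma}

\begin{proof}
Let $U=\sqrt sZ$, $Y=U+g$ and $Y'=U+g'$. The function $u(y)=\log\EE e^{\dotp Uy-\norm U^2/2}$ is convex, and all its derivatives are bounded. Its gradient $F$ and its Hessian $A$ are the posterior mean and covariance of $U$. Put
\[
\Psi=\EE\norm{A(Y)}^2,\qquad\Omega=\Psi+\Phi(2s)+2d.
\]
By Lemma~\ref{lem:facts}(v), $\Psi\le s\Phi'(s)$ and $\Phi(s)\le\Omega$.

\emph{Step 1: two observations share little information.} Given $(U,Y,Y')$, draw $U'$ from the posterior law of $U$ given $Y'$ alone. Then $U'$ has the law of $U$, and
\begin{equation}\label{eq:replica}
\EE[U'U'^\top\mid Y,Y']=A(Y')+F(Y')F(Y')^\top.
\end{equation}
By data processing, $\MI(U';Y)\le\MI(Y';Y)$. The latter is at most the relative entropy of $(Y,Y')$ with respect to $\mathcal N(0,I_{2n})$. After a rotation, this is the relative entropy of $\sqrt2U+g$ with respect to $\mathcal N(0,I_n)$, which is at most $\Phi(2s)$ by Lemma~\ref{lem:facts}(iv). Lemma~\ref{lem:info} thus gives
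\begin{equation}\label{eq:quad}
\EE\dotp{U'}{M(Y)U'}\le s\ell\,\Omega\qquad\text{if }0\preceq M(Y)\preceq I\text{ and }\EE\norm{M(Y)}^2\le\Psi+1.
\end{equation}

\emph{Step 2: averages given the signal are small.} A bar denotes conditional expectation given $U$, as in $\bar F=\EE[F(Y)\mid U]$. Let $\Gamma=\EE[F(Y)F(Y)^\top\mid U]$. Take for $M(Y)$ the projector onto the span of $F(Y)$. By Cauchy--Schwarz, \eqref{eq:replica} and \eqref{eq:quad},
\begin{equation}\label{eq:level1}
\EE\norm{\bar F}^2=\EE\dotp{F(Y)}{F(Y')}\le\big(\Phi(s)\,\EE\norm{M(Y)F(Y')}^2\big)^{1/2}\le(s\ell)^{1/2}\Omega.
\end{equation}
Next let $\Pi(Y)$ be the spectral projector of $A(Y)$ for the eigenvalues above $1$, and let $A_0=A(I-\Pi)$. Both $\Pi$ and $A_0$ are admissible in \eqref{eq:quad}. By \eqref{eq:replica},
\[
\EE\norm{\Pi(Y)\Gamma^{1/2}}^2=\EE\norm{\Pi(Y)F(Y')}^2\le s\ell\,\Omega,\qquad
\EE\norm{\bar A_0}^2=\EE\dotp{A_0(Y)}{A_0(Y')}\le s\ell\,\Omega.
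\]
Since $\EE\norm{\Gamma^{1/2}}^2=\Phi(s)$, it follows that
\begin{equation}\label{eq:level2}
\EE\dotp{\bar A}{\Gamma^{1/2}}=\EE\dotp{A(Y)}{\Pi(Y)\Gamma^{1/2}}+\EE\dotp{\bar A_0}{\Gamma^{1/2}}\le2(s\ell)^{1/2}\Omega.
\end{equation}

\emph{Step 3: convexity.} Condition on $U$. Let $T_k=\EE[\nabla^ku(Y)\mid U]$ and $\psi=\EE[\norm{A(Y)}^2\mid U]$. Let $\mathsf M(T_k)$ be the marginal defined in Appendix~\ref{sec:hermite}, a positive semidefinite matrix of trace $\norm{T_k}^2$. The Hermite expansions of $F(U+\cdot)$ and $A(U+\cdot)$ give
\[
\Gamma=\sum_{k\ge1}\frac{\mathsf M(T_k)}{(k-1)!},\qquad\psi=\sum_{k\ge2}\frac{\norm{T_k}^2}{(k-2)!}.
\]
So the terms $k>K$ contribute at most $\psi/K$ to $\tr\Gamma$. For $2\le k\le K$, apply Theorem~\ref{thm:hermite} to $u(U+\cdot)$. Since $\bar A\succeq0$ and $\mathsf M(T_k)^{1/2}\preceq\sqrt{(k-1)!}\,\Gamma^{1/2}$, we get
\[
\tr\Gamma\le\norm{\bar F}^2+e^{CK^2\log K}\dotp{\bar A}{\Gamma^{1/2}}^{2/3}\psi^{1/3}+\psi/K.
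\]
Take expectations, and use H\"older's inequality, \eqref{eq:level1}, \eqref{eq:level2} and $\EE\psi=\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $w\ge2$ be an integer and $K=2w$. Define $s_1\le1/(64\ell)$ and $s_0$ by
\[
D_K(s_1\ell)^{1/3}(w+2^w+2)=\tfrac14,\qquad s_0=s_1n^{-1/(w-1)}.
\]
Suppose that $\Phi(s_0)>d$. Lemma~\ref{lem:info}, with $M=I$ and $Y$ constant, gives $\Phi(s)\le s\EE\norm Z^2\le2\ell nds$. Hence $\Phi(s)/s^w$ attains its maximum over $[s_0,\infty)$ at some $s_*$. There,
\[
s_*\Phi'(s_*)\le w\Phi(s_*),\qquad\Phi(2s_*)\le2^w\Phi(s_*),\qquad d(s_*/s_0)^w\le\Phi(s_*)\le2\ell nds_*.
\]
The last relation gives $(s_*/s_0)^{w-1}\le2\ell s_0n\le n$, so $s_*\le s_1$. It also gives $d\le\Phi(s_*)$. Lemma~\ref{lem:growth} then yields $\Phi(s_*)\le(\frac12+\frac14)\Phi(s_*)$, a contradiction.

Thus $\Phi(s_0)\le d$, where $1/s_0\le\ell\,e^{Cw^2\log w}n^{1/(w-1)}$. The choice $w=1+\lceil(\log n/\log\log n)^{1/3}\rceil$ makes $1/s_0\le\kappa_n$. Since $\Phi$ is nondecreasing, the theorem follows.
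\end{proof}

\subsection{Covering by groups}
A set that carries no diffuse vector can be covered greedily.

\begin{proposition}\label{prop:cover}
Let $\cZ_1,\dots,\cZ_N\subset\RR^n$ and $d\ge\log(4n^2N)$. Suppose that no $d$-diffuse vector takes all its values in one $\cZ_i$. Then some family $\cG$ of level $d$ satisfies $\norm z_\cG\ge1/3$ for all $z\in\bigcup_i\cZ_i$.
\end{proposition}

\begin{proof}
Fix $i$. Say that $(V,m)$ covers $z$ if $\norm{P_Vz}^2>\chi(\dim V,m)$. First select $(\RR^n,d)$. The points of $\cZ_i$ that it does not cover have norm at most $\sqrt{2d}\,n^{1/4}$. By comparison of volumes, they admit a $\frac12\sqrt d$-net with $N_1\le(7n)^n$ points.

Suppose that $N_j>0$ points of this net remain uncovered. The uniform law on them is not $d$-diffuse. So some $(V_j,m_j)$ with $m_j\ge d$ covers a fraction larger than $e^{-m_j}$ of them. Select it and continue. The process stops, and
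\[
\sum_je^{-m_j}\le\sum_j\frac{N_j-N_{j+1}}{N_j}\le\sum_{k=1}^{N_1}\frac1k\le1+n\log(7n).
\]
With the first pair included, the sum is at most $4n^2$. Since $\chi(r,m)\ge d$, every $z\in\cZ_i$ satisfies $\norm{P_Vz}\ge\frac12\chi(\dim V,m)^{1/2}$ for a selected pair.

Collect the pairs for all $i$, and add $\log(4n^2N)$ to each $m$. The result is a family of level $d$. Each $\chi$ has at most doubled, so $\norm z_\cG\ge8^{-1/2}\ge1/3$.
\end{proof}

\subsection{The detection theorem}
\begin{theorem}\label{thm:detect}
Let $\cZ\subset\RR^n$ be any set. Suppose that some test $\phi:\RR^n\to[0,1]$ satisfies
\[
\EE\phi(g)+\sup_{z\in\cZ}\EE[1-\phi(z+g)]\le\tfrac12.
\]
Then there is a family $\cG$ such that $\norm z_\cG\ge1/\kappa_n$ on $\cZ$, with the following property. Under any noise obeying \textup{(H.2)}, the test that rejects when
\[
\norm{P_{V_j}y}>\sqrt{r_j}+2b\sqrt{m_j}\quad\text{for some }j
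\]
errs with probability at most $n^{-2}$, both at $\mu=0$ and at every $\mu\in\rho\cZ$ with $\rho>10b\kappa_n$.
\end{theorem}

\begin{proof}
Let $\kappa$ be the factor in Theorem~\ref{thm:core}. Put $d=\log(4n^2)$ and $s=1/(2\kappa d)$. Suppose that a $d$-diffuse vector $Z$ takes its values in $s^{-1/2}\cZ$. Since $\Phi(s)/s$ is nondecreasing, $\Phi(s)\le s\kappa\Phi(1/\kappa)\le1/2$. By Lemma~\ref{lem:facts}(iv) and Pinsker's inequality, the laws of $\sqrt sZ+g$ and $g$ are within $8^{-1/2}<1/2$ in total variation. This contradicts the existence of $\phi$.

Proposition~\ref{prop:cover} therefore gives a family of level $d$ with $\norm z_\cG\ge\sqrt s/3$ on $\cZ$. The error bounds follow from Lemma~\ref{lem:power}.
\end{proof}

\section{Minimax optimality}\label{sec:minimax}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Theta$ satisfy \textup{(H.1)}, and put $\Lambda=\log(e+\diam\Theta)$.
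\begin{enumerate}
\item[\textup{(i)}] We have
\[
C^{-1}\cR(\Theta)\le\cD(\Theta)\le\kappa_n\Lambda\big(1+\cR(\Theta)\big).
\]
In particular, for a suitable net and family, and for all $\mu\in\RR^n$,
\[
\EE\norm{\ewa-\mu}^2\le\inf_{\theta\in\Theta}\norm{\theta-\mu}^2+\kappa_n\Lambda\big(1+\cR(\Theta)\big).
\]
\item[\textup{(ii)}] Suppose that $\Theta$ is convex, and let $t\ge0$. There are a net and a family, depending only on $\Theta$ and $t$, with the following property. For every noise obeying \textup{(H.2)} and every $\mu\in\RR^n$, with probability at least $1-e^{-t}$,
\[
\norm{\pen-\mu}^2\le\inf_{\theta\in\Theta}\norm{\theta-\mu}^2+b^2\kappa_n\Lambda^3\big(1+\cR(\Theta)+t\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item No condition is placed on the design, and the gauge need not be decomposable. For classes whose diameter is polynomial in $n$, part (i) determines $1+\cR(\Theta)$ up to $n^{o(1)}$.
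\item In (ii), $\cR(\Theta)$ is still the Gaussian minimax regret. Up to the stated factors, the best guarantee under Gaussian noise thus transfers to every noise in (H.2).
\item Any norm can be approximated by a penalty of the form \eqref{eq:J} if the weights are free. The content of the theorem is that the groups can be given the weights \eqref{eq:weights}, which a plain union bound justifies.
\item The family may have exponentially many groups, and we make no claim about computation. We do not know whether $\kappa_n$ can be replaced by a power of $\log n$.
\end{enumerate}
\end{remark}

\begin{proof}
Put $d_0=1+\cR(\Theta)$ and $\epsilon=4\sqrt{d_0}$.

\emph{Step 1: entropy.} Some estimator $\widehat\mu$ has risk at most $d_0$ on $\Theta$. Let $\tau\ge1$ and $\delta=\tau\epsilon$. By (H.1), $\tau\widehat\mu(\cdot/\tau)$ has risk at most $\tau^2d_0$ on $\Theta$ at noise level $\tau$.

Consider $N$ points of $\Theta$ that lie in a ball of radius $2\delta$ and are more than $\delta$ apart. By Markov's inequality, they can be identified at noise level $\tau$ with error probability at most $1/4$. Fano's inequality gives $\frac34\log N\le(2\delta)^2/(2\tau^2)+\log2$, so $\log N\le44d_0$. Hence $\log N(\Theta,\delta)\le\log N(\Theta,2\delta)+44d_0$ for all $\delta\ge\epsilon$. Summing over dyadic scales, we find an $\epsilon$-net $S\ni0$ with
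\begin{equation}\label{eq:entropy}
\log|S|\le C\Lambda d_0.
\end{equation}

\emph{Step 2: group width.} Let $\kappa$ be the factor in Theorem~\ref{thm:core}, and take any $d\ge d_0+\log(4n^2|S|)$. For $a\in S$ set
\[
L_a=(\Theta-a)\cap2\epsilon\mathbb B,\qquad\cZ_a=\{z:h_{L_a}(z)\ge33\sqrt\kappa\,d\}.
\]
Suppose that a $d$-diffuse vector $Z$ takes its values in $\cZ_a$. Apply \eqref{eq:bayes} and Theorem~\ref{thm:core} to $U=Z/\sqrt\kappa$. This gives
\[
\cR(\Theta)\ge66d-4\epsilon^2-d=65d-64d_0\ge d_0,
\]
which is impossible. By Proposition~\ref{prop:cover} and homogeneity, one family $\cG$ of level $d$ satisfies $h_{L_a}\le99\sqrt\kappa\,d\norm\cdot_\cG$ for all $a\in S$.

If $\theta,\theta'\in\Theta$ are within $\epsilon$ of each other, and $a\in S$ is within $\epsilon$ of $\theta'$, then $\theta-\theta'\in L_a-L_a$. Therefore
\begin{equation}\label{eq:dom}
h_{\Theta_\epsilon}\le\omega\norm\cdot_\cG,\qquad\omega=198\sqrt\kappa\,d,\qquad\omega^2/d\le C\kappa d.
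\end{equation}

\emph{Step 3: conclusion.} For (i), take $d=d_0+\log(4n^2|S|)$. By \eqref{eq:entropy} and \eqref{eq:dom}, $\cD(\Theta)\le C\kappa(\Lambda d_0+\log n)\le\kappa_n\Lambda d_0$. The other assertions follow from Theorem~\ref{thm:ewa}. For (ii), take $d=C\Lambda^3(d_0+t+\log n)$ with $C$ large. Then \eqref{eq:level} and \eqref{eq:dom} hold, and Theorem~\ref{thm:pen} applies.
\end{proof}

\appendix
\section{Prerequisites from probability and convex geometry}\label{sec:pre}

\begin{lemma}\label{lem:facts}\leavevmode
\begin{enumerate}
\item[\textup{(i)}] If $\PP(g\in\mathcal A)\ge1/2$, then $\PP(\dist(g,\mathcal A)>t)\le e^{-t^2/2}$ for $t\ge0$.
\item[\textup{(ii)}] If $y\sim\mathcal N(\mu,\sigma^2I)$, the $f_a$ are deterministic and $\beta\ge4\sigma^2$, then \eqref{eq:ewa} has risk at most $\min_a\norm{f_a-\mu}^2+\beta\log|S|$.
\item[\textup{(iii)}] If $f\ge0$ and $\EE e^{f(Z,y)}\le c$ for every fixed $y$, then $\EE f(Z,Y)\le\MI(Z;Y)+\log c$.
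\item[\textup{(iv)}] For finitely supported $U$, $\KL(\mathrm{Law}(U+g)\,\|\,\mathcal N(0,I))\le\cI(U)/2$.
\item[\textup{(v)}] For finitely supported $Z$ and $s>0$,
$\dfrac{d}{ds}\dfrac{\cI(\sqrt sZ)}s=\EE\norm{\Cov(Z\mid\sqrt sZ+g)}^2$.
\end{enumerate}
\end{lemma}

Parts (i), (iii) and (iv) follow from Gaussian isoperimetry, the variational formula for entropy and the Gaussian logarithmic Sobolev inequality \cite{BLM}. Part (ii) is from \cite{DT}. Part (v) is the formula for the derivative of the minimum mean square error \cite{PP}.

The next lemma is in the spirit of the geometric lemma of Milman and Szarek \cite{MS}.

\begin{lemma}\label{lem:round}
Let $S$ be a $\delta$-net of a compact convex set $K$. There is a set $\cE$ of at most $2|S|^3$ unit vectors such that, for all $v\in\conv(S)\cap\delta\mathbb B$ and $z\in\RR^n$,
\[
\dotp zv\le C\delta\log(e+\diam K/\delta)\max_{v'\in\cE}|\dotp z{v'}|.
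\]
\end{lemma}

\begin{proof}
We may assume $S\ne\{0\}$. Let $\cE$ consist of the normalized nonzero elements of $S$ and of $S-\frac12(S+S)$. Write $v=\EE W_0$ with $W_0$ taking values in $S$. Given $W_i$, take an independent copy $W_i'$, and let $W_{i+1}\in S$ be nearest to $\frac12(W_i+W_i')$. The error $e_i=W_{i+1}-\frac12(W_i+W_i')$ has norm at most $\delta$.

The numbers $\nu_i=(\EE\norm{W_i-\EE W_i}^2)^{1/2}$ satisfy $\nu_{i+1}\le\nu_i/\sqrt2+\delta$. So $\nu_q\le5\delta$ for $q=\lceil2\log_2(1+\diam K/\delta)\rceil$. Moreover $v=\EE W_q-\sum_{i<q}\EE e_i$, which gives $\EE\norm{W_q}\le(q+6)\delta$. Hence $\dotp zv\le(2q+6)\delta\max_{v'\in\cE}|\dotp z{v'}|$.
\end{proof}

\section{Hermite coefficients of convex functions}\label{sec:hermite}

We call the factors of $(\RR^n)^{\otimes k}$ modes. For a matrix $E$, let $E_i$ denote its action on mode $i$. The \emph{marginal} of a tensor $T$ on mode $i$ is the matrix $M\succeq0$ such that $\dotp ME=\dotp T{E_iT}$ for all $E$. It has trace $\norm T^2$. Applying a symmetric matrix $G$ to mode $i$ turns this marginal into $GMG$. Applying a contraction to another mode can only decrease it. A symmetric tensor has the same marginal $\mathsf M(T)$ on all modes. We write $T[g]$ for the contraction of the first mode of $T$ with $g$.

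\begin{theorem}\label{thm:hermite}
Let $u:\RR^n\to\RR$ be convex and smooth, with derivatives of polynomial growth. Put $T_k=\EE\nabla^ku(g)$. For every $k\ge2$,
\[
\norm{T_k}^3\le B_k\,\dotp{T_2}{\mathsf M(T_k)^{1/2}}\,\big(\EE\norm{\nabla^2u(g)}^2\big)^{1/2},\qquad B_k=e^{Ck^2\log k}.
\]
\end{theorem}

The form stated in the introduction follows because $\norm{\mathsf M(T_k)^{1/2}}=\norm{T_k}$.

The proof contracts all but two modes of $T_k$ with Gaussian vectors, one at a time. A contraction may push the marginal of a mode far above its mean, but it cannot do so for two modes at once. Always contracting the affected mode next leaves one mode under control at the end. This order is modeled on the construction of pendant pairs for symmetric submodular functions \cite{Que}. The statement about two modes is the next lemma, which is related to the operator form of weak monotonicity of quantum entropy \cite{LKH}.

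\begin{lemma}\label{lem:two}
Let $Q$ be a tensor, and let $i\ne i'$ be two modes other than the first. Suppose that both marginals of $Q$ on these modes are at most $\Sigma$. Let $E=E(g)$ be a random matrix with $0\preceq E\preceq I$. For every $\eta\in(0,1)$,
\[
\EE\dotp{Q[g]}{E_iE_{i'}Q[g]}\le4\sqrt\eta\,\norm Q^2+\frac4\eta\,\EE\dotp\Sigma E.
\]
\end{lemma}

\begin{proof}
Write $\bar E=\EE E$, and suppose first that $\bar E\preceq\eta I$. On the three modes involved, define
\[
\mathsf K=\EE[gg^\top\otimes E\otimes E],\qquad\mathsf K_1=\EE[gg^\top\otimes E\otimes I],\qquad\mathsf K_2=\EE[gg^\top\otimes I\otimes E].
\]
The quantity to be bounded is $\dotp Q{\mathsf KQ}$, and $0\preceq\mathsf K\preceq\mathsf K_j\preceq I$ for $j=1,2$. Put $N_{ab}=\EE[(g_ag_b-\delta_{ab})E]$, where $g_a$ are the coordinates of $g$. The functions $g_ag_b$ for $a<b$ and $(g_a^2-1)/\sqrt2$ are orthonormal. Bessel's inequality therefore gives
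\[
\sum_{a,b}N_{ab}^2\preceq2\EE E^2\preceq2\eta I.
\]
The operators $\mathsf N_1=\mathsf K_1-I\otimes\bar E\otimes I$ and $\mathsf N_2=\mathsf K_2-I\otimes I\otimes\bar E$ have blocks $N_{ab}\otimes I$ and $I\otimes N_{ab}$. Blocks of the first kind commute with blocks of the second kind. For vectors $x=(x_a)$ and $x'=(x'_c)$, Cauchy--Schwarz gives
\[
\dotp x{\mathsf N_1\mathsf N_2x'}=\sum_{a,b,c}\dotp{(I\otimes N_{bc})x_a}{(N_{ab}\otimes I)x'_c}\le2\eta\norm x\norm{x'}.
\]
As $\op{\mathsf N_1}\le1$ and $\op{\mathsf K_2}\le1$, we obtain $\op{\mathsf K_1\mathsf K_2}\le4\eta$. Hence
\[
\op{\mathsf K}^2\le\op{\mathsf K^{1/2}\mathsf K_2\mathsf K^{1/2}}=\op{\mathsf K_2^{1/2}\mathsf K\mathsf K_2^{1/2}}\le\op{\mathsf K_2^{1/2}\mathsf K_1\mathsf K_2^{1/2}}\le4\eta,
\]
because the last norm is the spectral radius of $\mathsf K_1\mathsf K_2$.

In general, let $R$ be the spectral projector of $\bar E$ for $[0,\eta]$, and let $Q'=R_iR_{i'}Q$. The first case, applied to $RER$, gives $\dotp{Q'}{\mathsf KQ'}\le2\sqrt\eta\norm Q^2$. Also $\norm{Q-Q'}^2\le2\dotp\Sigma{I-R}\le2\dotp\Sigma{\bar E}/\eta$. Finally, $\dotp Q{\mathsf KQ}\le2\dotp{Q'}{\mathsf KQ'}+2\norm{Q-Q'}^2$.
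\end{proof}

\begin{lemma}\label{lem:pendant}
Let $T$ be a symmetric tensor of order $k\ge3$ and norm one. Put $\Sigma=\mathsf M(T)$ and $H=T[g_1]\cdots[g_{k-2}]$. There is a symmetric matrix $G$, depending on $g_1,\dots,g_{k-2}$, such that
\[
GH^2G\preceq e^{Ck^2\log k}\,\Sigma\qquad\text{and}\qquad\EE\dotp H{GH}\ge(4k)^{-k}.
\]
\end{lemma}

\begin{proof}
After restricting every mode to the range of $\Sigma$, we may assume $\Sigma\succ0$. For $0\le j\le k-2$, let $H_j=T[g_1]\cdots[g_j]$ and $\Sigma_j=\mathsf M(H_j)$. Then $\EE\tr\Sigma_j=\EE\norm{H_j}^2=1$.

Put $\vartheta=(4k)^{-6(k+1)}$, $L_j=\vartheta^{-j}$ and $G_0=I$. For $j\ge1$, let $M_j=L_j\Sigma+\Sigma_j$ and
\[
G_j=M_j^{-1/2}\big(M_j^{1/2}L_j\Sigma M_j^{1/2}\big)^{1/2}M_j^{-1/2},\qquad\text{so that}\quad G_jM_jG_j=L_j\Sigma.
\]
Testing this identity on the eigenvectors of $G_j$ shows that $0\preceq G_j\preceq I$. Moreover,
\begin{equation}\label{eq:G}
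G_j\Sigma_jG_j\preceq L_j\Sigma,\qquad L_j\dotp\Sigma{I-G_j}\le\dotp{M_j}{I-G_j^2}=\tr\Sigma_j.
\end{equation}
The first relation also holds for $j=0$. Define
\[
\beta_j=\EE\dotp{H_j}{(I\otimes G_j^{\otimes(k-j-1)})H_j}.
\]
We show by induction that $\beta_j\ge(4k)^{-j}$. The lemma then follows with $G=G_{k-2}$. Clearly $\beta_0=1$.

Let $j\le k-3$, $m=k-j-1$ and $Q=(I\otimes G_j^{\otimes m})H_j$. Then $\EE\norm Q^2\le\beta_j\le1$. By \eqref{eq:G}, the marginals of $Q$ on its last $m$ modes are at most $L_j\Sigma$. With $\widetilde Q=Q[g_{j+1}]$, we have $\beta_j=\EE\dotp{H_{j+1}}{\widetilde Q}$ and $\EE\norm{\widetilde Q}^2=\EE\norm Q^2$.

Put $E=I-G_{j+1}$. On the $m$ remaining modes, let
\[
\mathsf P=\prod_i(I-E_i)+\sum_iE_i\prod_{i'\ne i}(I-E_{i'}).
\]
The operators $E_i$ commute. In a common eigenbasis, $\mathsf P$ is the probability of at most one success in $m$ independent trials. The union bound thus gives
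\[
0\preceq\mathsf P\preceq I,\qquad\mathsf P\preceq\sum_i\prod_{i'\ne i}(I-E_{i'}),\qquad I-\mathsf P\preceq\sum_{i<i'}E_iE_{i'}.
\]
Since $H_{j+1}$ is symmetric, $\EE\dotp{H_{j+1}}{\mathsf PH_{j+1}}\le m\beta_{j+1}$. Split $\beta_j$ according to $I=\mathsf P+(I-\mathsf P)$, and apply Cauchy--Schwarz to each part:
\[
\beta_j\le(m\beta_{j+1}\beta_j)^{1/2}+\Big(\sum_{i<i'}\EE\dotp{\widetilde Q}{E_iE_{i'}\widetilde Q}\Big)^{1/2}.
\]
By \eqref{eq:G}, $\EE\dotp{L_j\Sigma}E\le\vartheta$. Apply Lemma~\ref{lem:two} conditionally on $g_1,\dots,g_j$, with $\eta=\vartheta^{2/3}$. Each summand is then at most $8\vartheta^{1/3}$. So the last term is at most $2k\vartheta^{1/6}=\frac12(4k)^{-k}\le\beta_j/2$. It follows that $\beta_{j+1}\ge\beta_j/(4k)$.
\end{proof}

The last ingredient is the fourth-moment case of the noncommutative Khintchine inequality. Write $\norm W_{S_4}^2=\norm{WW^\top}$.

\begin{lemma}\label{lem:S4}
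Let $W=W(g)$ be a random matrix, and put $W_a=\EE[g_aW]$. Then $\EE\norm{\sum_ag_aW_a}_{S_4}^4\le3\,\EE\norm W_{S_4}^4$.
\end{lemma}

\begin{proof}
By Wick's formula, the left side equals
\[
\Big\lVert\sum_aW_aW_a^\top\Big\rVert^2+\Big\lVert\sum_aW_a^\top W_a\Big\rVert^2+\sum_{a,b}\tr\big((W_aW_b^\top)^2\big).
\]
The third term is at most $\sum_{a,b}\norm{W_aW_b^\top}^2$, which equals the second. Bessel's inequality gives $\sum_aW_aW_a^\top\preceq\EE WW^\top$ and $\sum_aW_a^\top W_a\preceq\EE W^\top W$. Jensen's inequality concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hermite}]
For $k=2$ we have $\mathsf M(T_2)^{1/2}=T_2$, and the claim is Jensen's inequality. Let $k\ge3$ and $T_k\ne0$. Put $q=k-2$, and take $\Sigma$, $H$ and $G$ from Lemma~\ref{lem:pendant} applied to $T_k/\norm{T_k}$. Set
\[
A=\nabla^2u\big((g_1+\dots+g_q)/\sqrt q\big)\succeq0.
\]
Let $\mathsf L$ be the orthogonal projection, in $L^2$, onto the functions that are linear in each of the vectors $g_1,\dots,g_q$. Gaussian integration by parts gives $\mathsf LA=q^{-q/2}\norm{T_k}H$.

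Define $W=\mathsf L(\Sigma^{-1/4}GH)$, with the inverse taken on the range of $\Sigma$. Lemma~\ref{lem:pendant} gives $\Sigma^{-1/4}GH^2G\Sigma^{-1/4}\preceq e^{Ck^2\log k}\Sigma^{1/2}$, and $\norm{\Sigma^{1/2}}=1$. Applying Lemma~\ref{lem:S4} once for each of the $q$ vectors, we get $\EE\norm W_{S_4}^4\le e^{Ck^2\log k}$. Since $\mathsf L$ is self-adjoint,
\[
q^{-q/2}(4k)^{-k}\norm{T_k}\le\EE\dotp{\mathsf LA}{GH}=\EE\dotp A{\Sigma^{1/4}W}.
\]
We now use convexity. Because $A\succeq0$,
\[
\dotp A{\Sigma^{1/4}W}\le\norm{A^{1/2}\Sigma^{1/4}}\,\norm{WA^{1/2}}\le\dotp A{\Sigma^{1/2}}^{1/2}\norm A^{1/2}\norm W_{S_4}.
\]
H\"older's inequality and $\EE A=T_2$ then give
\[
\norm{T_k}^2\le e^{Ck^2\log k}\,\dotp{T_2}{\Sigma^{1/2}}\,\big(\EE\norm A^2\big)^{1/2}.
\]
Multiply by $\norm{T_k}$ and use $\mathsf M(T_k)^{1/2}=\norm{T_k}\Sigma^{1/2}$.
\end{proof}

\end{document}
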